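# Sharp Conditions for Attaining the Fisher Information Ratio in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information ratio (FIR) is a standard objective for choosing queries. Sourati et al. justified it by showing that it bounds the expected variance of the limiting log-likelihood ratio. Bounds on the actual risk have required strong control of the model's derivatives. We show that an active learner needs very little such control. Let $\beta(M)$ be the test probability of the covariates at which the log-likelihood, near the true parameter, is not smooth with constant $M$. For identifiable parametric models, the condition $\beta(M)=o(1/\log M)$ allows two rounds of queries to achieve excess log-loss at most $(\Phi+o(1))/(2n)$, where $\Phi$ is the smallest FIR. The result follows from a finite-sample inequality and covers discontinuous classifiers. It fails for every learner if $o$ is replaced by $O$, and it fails without interaction. For subanalytic classifiers, which include ReLU networks and decision trees, identifiability and invertibility can also be dropped.

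## 1 Introduction

A supervised learner builds a classifier from labels supplied by an oracle. When labels are expensive, an *active* learner chooses the covariates to be labeled, and it needs an objective to guide this choice. For a parametric classifier, a common objective is the *Fisher information ratio* $\operatorname{tr}[I_q^{-1}I_p]$, where $I_q$ and $I_p$ are the Fisher information matrices of the training marginal $q$ and the test marginal $p$.

Zhang and Oles (2000) stated, without proof, that FIR governs the expected log-likelihood ratio of the maximum likelihood estimator (MLE). Write $Z_n(x,y)$ for the log-likelihood ratio between the trained and true classifiers at a test pair. For smooth identifiable models with invertible information, the main theorem of Sourati et al. (2017) is

$$\mathbb E_p\Big[\operatorname{Var}\Big(\lim_{n\to\infty}\sqrt n\,Z_n(x,y)\Big)\Big]\le \operatorname{tr}[I_q^{-1}I_p].\tag{1}$$

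The limit is taken in law at each fixed test pair, before averaging. Errors on a shrinking set of covariates are therefore invisible in (1), although they can dominate the risk.

Other work controls the risk under stronger assumptions. Chaudhuri et al. (2015) obtained the optimal leading term with two rounds of queries. They assume a finite pool, bounded scores, and Lipschitz, self-concordant Hessians that do not depend on the label. Chen and Biros (2023) treated multinomial logistic regression with sub-Gaussian covariates, up to constant factors. Ge et al. (2024, 2025) treated general models with uniformly bounded third derivatives, up to constant or logarithmic factors.

A separate literature shows that interaction helps to locate discontinuities (Castro et al., 2005; Lan et al., 2009) and to resolve small regions of disagreement (Hanneke, 2012). We borrow from it the idea of resampling a small uncertain region. Our learner uses an FIR design where the model is smooth and a separate predictor elsewhere. A rough region of probability $\beta$ then costs only $O(\sqrt{\beta\log n}/n)$, whatever the derivatives do there.

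Our contributions are as follows:

- Proving that the smallest FIR bounds the excess log-loss and the expected variance, with the limit outside the expectation and with a finite-sample remainder (section 4.2).
- Showing that $\beta(M)=o(1/\log M)$ is the sharp tail condition for the excess log-loss, that interaction is necessary, and that the constant is optimal (section 4.3).
- Extending the bound to subanalytic classifiers, which may be discontinuous, non-identifiable and singular (section 5.1).

Sections 2 and 3 give the framework and the known results that we use. The longer secondary proofs are in the appendices.

## 2 The Framework and Assumptions

Covariates lie in a measurable space $X$, and labels lie in $\{1,\dots,c\}$. The model consists of positive, jointly measurable class probabilities $f_\theta(y|x)$, with $\theta\in\Omega\subseteq\mathbb R^d$. We put $\ell(\theta;x,y)=\log f_\theta(y|x)$. The oracle draws labels independently from $f_0=f_{\theta_0}$, and $\mathbb E_q$ denotes expectation under $q(x)f_0(y|x)$.

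The test marginal $p$ is known, as it is for a finite pool or an unlimited unlabeled sample. Let $\mathcal Q$ be the set of marginals $q\ll p$. A *learner* draws each of $n$ queries from a member of $\mathcal Q$, which may depend on earlier data. It returns class probabilities $\hat f_n$, not necessarily in the model. With $\mathbb E$ denoting expectation over training, define

$$Z_n=\log(\hat f_n/f_0),\qquad R_n=\mathbb E\,\mathbb E_p[-Z_n],\qquad W_n=\mathbb E\,\mathbb E_p[Z_n^2].$$

Thus $R_n$ is the excess log-loss, and $W_n\ge\mathbb E_p[\operatorname{Var}Z_n]$. Whenever the limit laws exist, Fatou's lemma bounds the left side of (1) by $\liminf nW_n$. Since $\sum_y f_0e^{Z_n}=1$ at every $x$, we also have

$$2R_n=\mathbb E\,\mathbb E_p[\varphi(Z_n)],\qquad \varphi(z)=2(e^z-1-z).$$

We split the parameter as $\theta=(u,v)$, with $u\in\mathbb R^r$. The block $v$ holds parameters that act only through jumps, such as the thresholds of a tree. Either block may be absent. In the setting of (1), $u=\theta$.

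For $M>0$, let $S_\theta(M)$ be the set of $x$ with the following property: the open ball of radius $1/M$ about $\theta$ lies in $\Omega$, and on it every $\ell(\cdot;x,y)$ is a $C^2$ function of $u$ alone, with gradient and Hessian of norm at most $M$. We take these sets to be measurable and put $S_\theta(0)=\varnothing$. They increase with $M$, and

$$S_\theta(M)\subseteq S_{\theta'}(2M)\quad\text{if }|\theta-\theta'|\le 1/(2M).\tag{2}$$

Write $S(M)=S_{\theta_0}(M)$ and $\beta(M)=1-p(S(M))$.

Finally, let $\rho(\theta,\theta')=\frac12\int\sum_y|f_\theta-f_{\theta'}|\,dp$. Let $\mathcal N_n$ be a smallest $n^{-4}$-net of $\Omega$ for $\rho$, and put $H_n=1+\log|\mathcal N_n|$. Our assumptions are:

1. *(Parametric entropy):* $H_n=O(\log n)$.
2. *(Identifiability):* For some $a,\kappa>0$, we have $\rho(\theta,\theta_0)\ge a\min\{1,|\theta-\theta_0|\}^\kappa$ on $\Omega$.
3. *(Invertibility):* The information matrix $I_p$ of the block $u$ (section 3.1) is finite and positive definite.
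4. *(Smoothness off a small set):* $\beta(M)=o(1/\log M)$ as $M\to\infty$.

## 3 Background

### 3.1 Fisher Information

Let $t(x,y)=\nabla_u\ell(\theta_0;x,y)$ where this gradient exists, and $t=0$ elsewhere. Put

$$I_q=\mathbb E_q[tt^\top],\qquad I_q(M)=\mathbb E_q[\mathbf 1_{S(M)}tt^\top].$$

Define $\mathrm{FIR}(q)=\operatorname{tr}[I_q^+I_p]$ if $I_q$ is finite and its range contains that of $I_p$, where $+$ denotes the pseudo-inverse. Otherwise put $\mathrm{FIR}(q)=\infty$. Let

$$\Phi=\inf_{q\in\mathcal Q}\mathrm{FIR}(q),\qquad \Phi_M=\inf_{q\in\mathcal Q:\ I_q(M)\succ0}\operatorname{tr}[I_q(M)^{-1}I_p].$$

When $r=0$, both quantities are zero.

### 3.2 Estimation over a Finite Family

We use two known estimators and recall their short proofs.

**Lemma 1** (Yatracos, 1985). *Let $\mathcal N$ be a finite $\varepsilon$-net for $\rho$. From $k$ labeled draws from $p$, one can select $\tilde\theta\in\mathcal N$ such that, for every $s>0$, we have $\rho(\tilde\theta,\theta_0)\le3\varepsilon+2s$ except with probability $2|\mathcal N|^2e^{-2ks^2}$.*

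*Proof.* Minimize the largest difference between model probability and empirical frequency over the sets $\{f_\theta>f_{\theta'}\}$, with $\theta,\theta'\in\mathcal N$. By Hoeffding's inequality, all these frequencies are within $s$ of their means, except with the stated probability. The net point nearest to $\theta_0$ then has discrepancy at most $\varepsilon+s$, and so does $\tilde\theta$. The distance between these two points is attained on one of the sets, so it is at most $2(\varepsilon+s)$. ∎

Write $K_q(g)=\mathbb E_q[\log(f_0/g)]$.

**Lemma 2** (progressive mixture; Yang and Barron, 1999). *Let $\mathcal G$ be a finite family of positive class probabilities. From $k\ge0$ labeled draws from $q$, one can construct a mixture $\bar g$ of its members such that*

$$\mathbb E K_q(\bar g)\le\min_{g\in\mathcal G}K_q(g)+\frac{\log|\mathcal G|}{k+1}.$$

*Proof.* Let $g_i$ be the posterior mean after $i$ observations under the uniform prior, and let $\bar g$ average $g_0,\dots,g_k$. Introduce one further independent observation. For every $g\in\mathcal G$,

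$$\prod_{i=0}^k g_i(y_{i+1}|x_{i+1})\ge|\mathcal G|^{-1}\prod_{i=0}^k g(y_{i+1}|x_{i+1}).$$

Take logarithms and expectations, and use the convexity of $K_q$. ∎

## 4 Fisher Information Ratio as an Upper Bound

We first describe the learner, then bound its risk, and finally examine the sharpness of the bound.

### 4.1 A Two-Round Learner

Put

$$\delta=n^{-2/5},\qquad m=n^{1/200},\qquad n_1=\lceil n^{5/6}\rceil,$$

and write $g^\circ=(1-n^{-2})g+n^{-2}/c$. The pilot followed by an FIR design is as in Chaudhuri et al. (2015), and line 4 is the classical scoring step. Lines 2 and 5 handle the rough region.

**Algorithm 1** (FIR querying with a rough region)

1. Query $n_1$ points from $p$. Obtain $\tilde\theta=(\tilde u,\tilde v)\in\mathcal N_n$ by Lemma 1.
2. Let $\tilde M$ be the largest number in $[0,m]$ such that $\tilde M|\theta-\tilde\theta|\le1/2$ whenever $\rho(\theta,\tilde\theta)\le\delta$. Put
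$$G=S_{\tilde\theta}(\tilde M),\quad \gamma=\min\{1/2,\sqrt{p(G^c)H_n}\},\quad n_3=\lfloor\gamma n\rfloor,\quad n_2=n-n_1-n_3.$$
3. Put $\psi=\mathbf 1_G\nabla_u\ell(\tilde\theta;\cdot)$ and $\tilde I_q=\int\sum_y f_{\tilde\theta}\psi\psi^\top dq$. Choose $\tilde q\in\mathcal Q$ such that $\tilde\Phi=\operatorname{tr}[\tilde I_{\tilde q}^{-1}\tilde I_p]$ is within $1/n$ of its infimum.
4. Query $n_2$ points from $\tilde q$ and compute
$$u'=\tilde u+\tilde I_{\tilde q}^{-1}\frac1{n_2}\sum_i\psi(x_i,y_i).$$
Let $\hat u$ be the projection of $u'$ onto $\{|u-\tilde u|\le m\delta\}$ in the norm $\|h\|^2=h^\top\tilde I_ph$.
5. Query $n_3$ points from $p(\cdot\,|G^c)$. Obtain $\bar g$ by Lemma 2 from the family $\{f_\theta^\circ:\theta\in\mathcal N_n\}$.
6. Let $\bar f=f_{(\hat u,\tilde v)}$ on $G$ and $\bar f=\bar g$ on $G^c$. Return $\hat f_n=\bar f^{\,\circ}$.

If $r=0$ or $\tilde I_p$ is singular, take $\hat u=\tilde u$. If $p(G^c)=0$, take $\bar g$ uniform. We only consider $n$ large enough that $n_1<n/2$.

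The queries in lines 4 and 5 form a single batch. The pilot has finitely many possible values, so all choices based on it are measurable.

### 4.2 Establishing the Upper Bound

Call $M\in[1,m/2]$ *admissible* for $n$ if:

- (a) $\rho(\theta,\theta_0)\le2\delta$ implies $|\theta-\theta_0|\le1/(8M)$ and $|u-u_0|\le m\delta$;
- (b) every eigenvalue of $I_p(M)$ is at least $1/m$;
- (c) $H_n\le n^{1/40}$ and $\beta(M)H_n\le1/4$.

The learner does not need to know $M$. Put $\Lambda_n=2+\log\min\{cn^2,1/f_{\min}\}$, where $f_{\min}\ge0$ is the infimum of all class probabilities in the model.

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on $r$ and $c$, with the following property. If $I_p$ is finite, $n\ge n_0$, and $M$ is admissible, then Algorithm 1 satisfies*

$$2nR_n\le\Phi_M+C\Big(\sqrt{\beta(M)H_n}+n^{-1/6}\Big),$$

$$nW_n\le\Phi_M+C\Big(\Lambda_n\sqrt{\beta(M)H_n}+n^{-1/6}\Big).$$

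*Proof.* Implied constants depend only on $r$ and $c$.

*Step 1: the pilot.* We have $Z_n\ge\log\hat f_n\ge2-\Lambda_n$. The inequalities $e^{-s}-1+s\ge s^2/(2+s)$ and $e^s-1-s\ge s^2/2$, valid for $s\ge0$, give

$$Z_n^2\le\tfrac12\Lambda_n\varphi(Z_n).\tag{3}$$

Also $K_p(\hat f_n)\le\log(cn^2)$. Both losses are therefore $O(\log^2n)$ for every training sample.

By Lemma 1 with $s=\delta/3$ and condition (c), the event $\rho(\tilde\theta,\theta_0)>\delta$ has probability at most

$$2\exp\big(2n^{1/40}-\tfrac29n^{1/30}\big)\le n^{-2}.$$

Its contribution is negligible. From now on, we condition on a pilot with $\rho(\tilde\theta,\theta_0)\le\delta$.

By (a), every $\theta$ considered in line 2 is within $1/(4M)$ of $\tilde\theta$. Hence $\tilde M\ge2M$, and (2) gives $G\supseteq S(M)$. By (c),

$$\gamma^2=p(G^c)H_n\le\beta(M)H_n.\tag{4}$$

Moreover, $|\theta_0-\tilde\theta|\le1/(2\tilde M)$ and $|\hat u-\tilde u|\le m\delta<1/\tilde M$. Thus both $\theta_0$ and $(\hat u,\tilde v)$ lie in the ball that defines $G$. If $r=0$, this gives $\bar f=f_0$ on $G$, and Steps 2–4 are unnecessary.

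*Step 2: expansions on $G$.* Put $\Delta=u_0-\tilde u$, so that $|\Delta|\le m\delta$. On $G$, Taylor's theorem gives

$$|\psi|,|t|\le m,\qquad |\psi-t|\le m^2\delta,\qquad f_0/f_{\tilde\theta}=1+\psi^\top\Delta+O(m^4\delta^2).$$

We also have $\sum_y f_{\tilde\theta}\psi=0$. Therefore, uniformly in $q$,

$$\mathbb E_q\psi=\tilde I_q\Delta+O(m^5\delta^2),\tag{5}$$

$$\mathbb E_q[\psi\psi^\top]=\tilde I_q+O(m^4\delta),\qquad \mathbb E_q[\mathbf 1_Gtt^\top]=\tilde I_q+O(m^4\delta).\tag{6}$$

*Step 3: the design.* By (b) and (6), the eigenvalues of $\tilde I_p$ are at least $1/(2m)$. Taking $q=p$ in line 3 shows that $\tilde\Phi\le r+1/n$. For positive definite matrices, $\operatorname{tr}[A^{-1}B]\le s$ implies $A\succeq B/s$. It follows that $\tilde I_{\tilde q}^{-1}=O(m)$.

We claim that

$$\tilde\Phi\le\Phi_M+O(m^5\delta).\tag{7}$$

This is immediate if $\Phi_M\ge r$. Otherwise, consider any $q$ with $\operatorname{tr}[I_q(M)^{-1}I_p]\le r$. The eigenvalues of $I_q(M)$ are at least $1/(rm)$. Since $G\supseteq S(M)$, equation (6) yields

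$$\tilde I_q\succeq(1-O(m^5\delta))I_q(M),\qquad \tilde I_p\preceq(1+O(m^5\delta))I_p.$$

Inverting the first inequality, taking traces and minimizing over these $q$ proves (7).

*Step 4: the risk on $G$.* By (5), the bias of $u'$ is $O(m^6\delta^2)$. By (6), its covariance is at most $(1+O(m^5\delta))\tilde I_{\tilde q}^{-1}/n_2$. Line 4 projects onto a convex set containing $u_0$, and $\tilde I_p=O(m^2)$. Hence

$$\mathbb E\|\hat u-u_0\|^2\le(1+O(m^5\delta))\tilde\Phi/n_2+O(m^{14}\delta^4).$$

Let $\bar Z=\log(\bar f/f_0)$. On $G$,

$$\bar Z=\psi^\top(\hat u-u_0)+O(m^3\delta^2),\qquad |\bar Z|\le2m^2\delta.$$

Thus both $\bar Z^2$ and $\varphi(\bar Z)$ equal $(\psi^\top(\hat u-u_0))^2+O(m^6\delta^3)$. Replacing $f_0$ by $f_{\tilde\theta}$ in their expectations adds an error of the same order.

Now $nm^6\delta^3=n^{-0.17}$ and $n/n_2=1+O(\gamma+n^{-1/6})$. Using (7) and $\tilde\Phi\le r+1$, we obtain

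$$n\,\mathbb E\,\mathbb E_p[\mathbf 1_G\varphi(\bar Z)]\le\Phi_M+O(\gamma+n^{-1/6}).\tag{8}$$

The same bound holds with $\bar Z^2$ in place of $\varphi(\bar Z)$, and both left sides are $O(1)$.

*Step 5: the risk off $G$.* Let $\theta'\in\mathcal N_n$ be within $n^{-4}$ of $\theta_0$. Bounding relative entropy by the chi-square divergence gives

$$K_p(f_{\theta'}^\circ)\le cn^2\int\sum_y(f_0-f_{\theta'}^\circ)^2dp=O(n^{-2}).$$

If $p(G^c)>0$, multiply the bound of Lemma 2 by $p(G^c)$. By (4),

$$\mathbb E\,\mathbb E_p[-\mathbf 1_{G^c}\bar Z]\le O(n^{-2})+\frac{p(G^c)H_n}{n_3+1}\le O(n^{-2})+\frac\gamma n.\tag{9}$$

*Step 6: the final mixing.* Passing from $\bar f$ to $\hat f_n$ increases the relative entropy at each $x$ by $O(n^{-2})$ at most. The first assertion now follows from (4), (8) and (9).

For the second assertion, (3) and (9) bound the contribution of $G^c$ to $nW_n$ by $\Lambda_n(\gamma+O(1/n))$. On $G$, we have $f_0\le e\bar f$ and

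$$\log(1-n^{-2})\le Z_n-\bar Z\le\log(1+n^{-2}/\bar f).$$

Since $\log^2(1+s)\le s$, it follows that $\mathbb E_p[\mathbf 1_G(Z_n-\bar Z)^2]=O(n^{-2})$. By Minkowski's inequality, mixing adds $O(n^{-1/2})$ to the squared version of (8). ∎

Our main result follows.

**Theorem 2.** *Algorithm 1 has the following properties at every $\theta_0$ where assumptions 1–4 hold.*

*(I) The excess log-loss satisfies*

$$\limsup_{n\to\infty}2nR_n\le\Phi=\inf_{q\in\mathcal Q}\operatorname{tr}[I_q^{-1}I_p].$$

*(II) If, in addition, $f_{\min}>0$ or $\beta(M)=o(\log^{-3}M)$, then*

$$\limsup_{n\to\infty}\mathbb E_p\big[\operatorname{Var}(\sqrt n\,Z_n)\big]\le\limsup_{n\to\infty}nW_n\le\Phi.$$

*Proof.* Since $\beta(M)\to0$, we have $I_q(M)\to I_q$ for every $q\in\mathcal Q$ with finite information. Hence $\limsup_{M\to\infty}\Phi_M\le\Phi$.

Fix $M_0$ with $I_p(M_0)\succ0$. For $|\theta-\theta_0|<1/M_0$, Taylor's theorem gives

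$$2\rho(\theta,\theta_0)\ge\mathbb E_p\big[\mathbf 1_{S(M_0)}|t^\top(u-u_0)|\big]-O(|u-u_0|^2).\tag{10}$$

The expectation is a norm of $u-u_0$. Together with assumption 2, this shows that $\rho(\theta,\theta_0)\le2\delta$ implies $|\theta-\theta_0|=O(\delta^{1/\kappa})$ and $|u-u_0|=O(\delta)$.

Take $M=n^\eta$, where $0<\eta<\min\{1/200,2/(5\kappa)\}$. Assumptions 1 and 4 give $\beta(M)H_n\to0$, so $M$ is admissible for large $n$. Under either condition in (II), also $\Lambda_n^2\beta(M)H_n\to0$. Apply Theorem 1. ∎

**Remark 1.** The assumptions of Sourati et al., applied to the test distribution, imply assumptions 2 and 3 and give $\beta(M)\to0$. Indeed, (10) proves assumption 2 near $\theta_0$, and continuity and compactness prove it elsewhere.

Suppose also that $\Omega$ is convex, and let $L(x)$ bound the first two derivatives of $\ell$ on $\Omega$. If $\mathbb E_pL^\eta<\infty$ for any $\eta>0$, Markov's inequality gives assumption 1 and a polynomial bound on $\beta$. Both parts of Theorem 2 then apply. For a VC-subgraph model, assumption 1 is automatic, and $\mathbb E_p\log(1+L)<\infty$ suffices for part (I).

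**Remark 2.** These proofs use $q\ll p$ only to ensure that $q(S(M))\to1$. If the model is smooth at every $x$, we may enlarge $\mathcal Q$ to allow synthetic queries. The bound is then at most the right side of (1) for every training marginal.

### 4.3 Sharpness of the Upper Bound

First, assumption 4 cannot be relaxed to $O(1/\log M)$. In particular, the assumptions behind (1) do not by themselves make FIR a bound on the risk, for any learner.

**Theorem 3.** *For every $\alpha\in(0,1)$, there are a test marginal $p$, a binary one-parameter model, and a set $K$ of interior parameters with the following properties.*

*(I) The model is $C^\infty$ and identifiable on a compact interval. Its class probabilities lie in $[1/4,3/4]$, and $0<I_p<\infty$ at every parameter.*

*(II) At every $\theta_0\in K$, assumptions 1–3 hold, $\beta(M)=O(1/\log M)$, and $\Phi=\alpha$.*

*(III) Every learner satisfies $\limsup_n2nR_n\ge(1-\alpha)/64$ at some $\theta_0\in K$.*

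The proof is in Appendix A. Next, the second round of queries cannot be removed.

**Theorem 4.** *Let $p$ be uniform on $[0,1]$. For $v\in[0,1]$, let $f_v(1|x)=3/4$ if $x>v$, and $f_v(1|x)=1/4$ otherwise. Assumptions 1–4 hold at every $v\in(0,1)$, with $\Phi=0$. Nevertheless, any learner whose queries do not depend on the labels has $\limsup_n nR_n>0$ for almost every $v$.*

*Proof.* Here $r=0$, $\rho(v,v')=|v-v'|/2$, and $\beta(M)\le2/M$ for large $M$. This verifies the assumptions.

Condition on the queries. They divide the parameter range into at most $n+1$ intervals, on each of which the law of the labels is constant. Let $E_v$ be the event

$$\int(\hat f_n(1|x)-f_v(1|x))^2dx\le\varepsilon/n.$$

The squared distance between $f_v(1|\cdot)$ and $f_{v'}(1|\cdot)$ is $|v-v'|/4$. For a fixed prediction, the values of $v$ satisfying this inequality therefore form a set of diameter at most $16\varepsilon/n$. Summing over the intervals gives $\int P_v(E_v)\,dv\le32\varepsilon$.

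If $nR_n\le\varepsilon$ at $v$, the inequalities of Pinsker and Markov give $P_v(E_v)\ge1/2$. These $v$ have measure at most $64\varepsilon$ for every $n$. By Fatou's lemma, the set where $nR_n\to0$ also has measure at most $64\varepsilon$. Since $\varepsilon$ is arbitrary, that set is null. ∎

Finally, additional rounds cannot improve the constant when the model is Lipschitz in $u$.

**Theorem 5.** *Fix $v$ and an open set $U$ with $U\times\{v\}\subseteq\Omega$. Suppose that $u\mapsto\ell((u,v);x,y)$ is $L$-Lipschitz on $U$ for all $x,y$. For every learner and almost every true value $u\in U$,*

$$\limsup_n2nR_n\ge\Phi,\qquad \limsup_n nW_n\ge\Phi.$$

Appendix B proves this by localizing the van Trees argument (Gill and Levit, 1995). An exceptional set is unavoidable, because a learner may guess one parameter exactly.

## 5 Fisher Information Ratio in Practice

### 5.1 Networks and Trees

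Practical classifiers often have redundant units or leaves, which violate assumptions 2 and 3. For a broad class of models, no assumption of this kind has to be checked.

Call a set or function *definable* if it is globally subanalytic, that is, first-order definable from polynomials and analytic functions restricted to compact cubes. With bounded inputs and weights, this includes any finite network built from affine maps, products, ReLU, thresholds, maxima, tanh and softmax. In particular, it includes decision trees and hard-gated mixtures of experts.

**Theorem 6.** *Let $X=[0,1]^k$, and let $p$ have a density bounded above and away from zero. Suppose that $\Omega$ and $(\theta,x)\mapsto f_\theta(y|x)$ are definable. There is a three-round learner such that*

$$\limsup_n2nR_n\le\Phi,\qquad \limsup_n nW_n\le\Phi$$

*at every $\theta_0$ where $\ell$ is differentiable in $\theta$ for almost every $x$ and the score is square-integrable. Here $\Phi$ is computed from the full score $\nabla_\theta\ell$, using pseudo-inverses.*

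The proof is in Appendix C. It selects a submodel that satisfies assumptions 1–4 and then applies Theorem 2. Stratifying a singular model and selecting a simpler submodel are established ideas (Geiger et al., 2001; Yoshida and Yoshida, 2023). Theorem 2 supplies the control of the risk near discontinuities.

For ReLU networks whose weights range over a box, Theorem 5 applies with $u=\theta$. Thus $\Phi$ is the optimal constant at almost every parameter.

### 5.2 Comparison with Existing Guarantees

| Work | Regularity | Quantity bounded | Leading constant |
|---|---|---|---|
| Sourati et al. (2017) | $C^3$ at every $x$ | Variance of the pointwise limit | FIR |
| Chaudhuri et al. (2015) | Bounded scores; Lipschitz, label-independent Hessians | Excess log-loss | Sharp |
| Chen and Biros (2023) | Logistic model; sub-Gaussian covariates | Excess log-loss | Up to constants |
| Ge et al. (2024, 2025) | Bounded third derivatives | Excess log-loss | Up to constants or logarithms |
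| Theorem 2 | Logarithmic tail; jumps allowed | Excess log-loss and variance | Sharp |

The greater generality has costs. Our learner knows $p$, may predict outside the model, and is not claimed to be computationally efficient. The threshold in Theorem 1 is a polynomial of high degree in the conditioning constants, so the specialized results can apply at much smaller sample sizes. Theorems 2 and 6 are pointwise in $\theta_0$, as is (1). We do not claim that the exponent 3 in Theorem 2(II) is optimal.

## 6 Conclusion

We showed that the smallest FIR bounds the actual risk of an active learner, even when the classifier is discontinuous or its derivatives have no integrable envelope. For identifiable parametric models, the sharp tail requirement for the excess log-loss is $\beta(M)=o(1/\log M)$. The analysis also suggests a change to FIR-based querying: reserve a vanishing fraction of the labels for covariates where the local quadratic approximation cannot be certified.

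## Appendix A: Proof of Theorem 3

*Construction.* Let $\Omega=[-1,2]$, and let $K$ be the middle-thirds Cantor set. For $k\ge2$, choose a smooth $b_k:\mathbb R\to[-1,1]$ as follows. Near each of the $2^k$ intervals of level $k$, it equals $-1$ or $1$ according to the $k$th ternary digit. It vanishes at distance more than $3^{-k}/3$ from these intervals. Rescaling a fixed cutoff gives $b_k'=O(3^k)$ and $b_k''=O(9^k)$.

Let $X=\{0,2,3,\dots\}$. For $j\ge1$, call $\{k:2^j\le k<2^{j+1}\}$ block $j$, and put $\varepsilon_j=2^{-2^j}$. For $k$ in block $j$, define

$$p(0)=\alpha,\qquad p(k)=(1-\alpha)4^{-j},$$

$$f_\theta(1|0)=\tfrac12+\tfrac\theta8,\qquad f_\theta(1|k)=\tfrac12+\varepsilon_jb_k(\theta).$$

*Parts (I) and (II).* The point $0$ gives $\rho(\theta,\theta')\ge\alpha|\theta-\theta'|/8$ and $I_p>0$. On $K$, every $b_k'$ vanishes. At any other parameter, only finitely many are nonzero. Hence $I_p$ is finite. On $K$, we have $\mathrm{FIR}(q)=\alpha/q(0)$, so $\Phi=\alpha$.

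The point $k$ belongs to $S(M)$ once $M$ exceeds a constant multiple of $9^k$. Since $p\{k\ge2^j\}\le2^{1-j}$, we get $\beta(M)=O(1/\log M)$.

For the entropy, the blocks with $\varepsilon_j\le\varepsilon$ contribute at most $2\varepsilon$ to $\rho$. All other blocks have $k<2\log_2(1/\varepsilon)$, so their class probabilities are $O(\varepsilon^{-4})$-Lipschitz. The covering number is therefore $O(\varepsilon^{-5})$.

*Part (III).* We use Assouad's method. Draw $\theta\in K$ with independent fair digits. Take $n=2^j/(64\varepsilon_j^2)$, which is an integer for large $j$.

For $k$ in block $j$, flipping digit $k$ changes only the label laws at $k$ and $0$. Between Bernoulli parameters in $[1/4,3/4]$, the relative entropy is at most $16/3$ times their squared difference. Let $N_k$ count the queries at $k$. By the chain rule, the relative entropy between the two laws of the training data is at most

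$$22\varepsilon_j^2\,\mathbb E_\theta N_k+n9^{-2^j}.$$

Its average over the block is at most $22/64+o(1)\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation is at most $1/2$.

Guess digit $k$ from the sign of $\hat f_n(1|k)-1/2$. Let $e_j(\theta)\in[0,1]$ be the expected fraction of wrong guesses in block $j$. The total variation bound shows that its prior mean is at least $1/4$.

A wrong guess costs at least $2\varepsilon_j^2$ in relative entropy at $k$. Therefore

$$2nR_n\ge4n\varepsilon_j^2(1-\alpha)2^{-j}e_j(\theta)=(1-\alpha)e_j(\theta)/16.$$

By the reverse Fatou lemma, some fixed $\theta\in K$ has $\limsup_je_j(\theta)\ge1/4$. ∎

## Appendix B: Proof of Theorem 5

By the theorems of Rademacher and Fubini, for almost every $u$ the score $t_u$ exists $p$-almost everywhere. Its norm is at most $L$. For an $r\times r$ matrix $A$, define

$$h_A(u)=\sup_{q\in\mathcal Q}\operatorname{tr}[A^\top I_p(u)A\,I_q(u)],\qquad \Psi_A(u)=2\operatorname{tr}[AI_p(u)]-h_A(u).$$

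The function $h_A$ is an essential supremum over $x$, and it is measurable and bounded.

*Duality.* Completing the square in an eigenbasis of $I_p$ gives

$$\mathrm{FIR}(q)=\sup_A\big\{2\operatorname{tr}[AI_p]-\operatorname{tr}[A^\top I_pAI_q]\big\}.$$

Every $I_q$ has range inside that of $I_p$. On that range, the supremum is finite only at positive definite matrices, where it is continuous. Its infimum is thus unchanged if $\{I_q\}$ is replaced by its compact convex closure. Sion's minimax theorem gives $\Phi=\sup_A\Psi_A$, and rational matrices suffice by continuity.

*Localization.* Let $T_n$ denote either $2nR_n$ or $nW_n$, and suppose that the assertion fails. Then there are $A$, a number $s\ge0$, an integer $n_*$, and a set $E$ of positive measure such that

$$T_n(u)\le s<\Psi_A(u)\qquad(u\in E,\ n\ge n_*).$$

Choose $u_1\in E$ that is a density point of $E$, a Lebesgue point of $I_p$ and $h_A$, and a point where the score exists almost everywhere.

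Fix $b>0$. Let $\pi_n$ be the density of $u=u_1+b\xi/\sqrt n$, where $\xi$ has a fixed $C^1$ density supported on the unit ball, with finite Fisher information $I_\xi$. Below, $\mathbb E$ includes this prior. Norms and inner products are those of $L^2(p\,f_{(u_1,v)})$.

Clip $\log\hat f_n$ to the interval $\ell((u_1,v);\cdot)\pm Lb/\sqrt n$, and let $Z$ be the resulting log-likelihood ratio. It lies between $0$ and $Z_n$, and $|Z|\le2Lb/\sqrt n$. Clipping therefore decreases both losses. Uniformly, $\varphi(Z)=(1+o(1))Z^2$ and $f_{(u,v)}/f_{(u_1,v)}\to1$. Since $\pi_n(E)\to1$ and $nZ^2$ is bounded,

$$\limsup_n n\,\mathbb E\|Z\|^2\le s.\tag{11}$$

*The information inequality.* Put $V=\nabla\log\pi_n(u)+\sum_it_u(x_i,y_i)$. Relative to Lebesgue measure times the law of the data at $u_1$, the joint density is

$$\pi_n(u)\prod_i\frac{f_{(u,v)}(y_i|x_i)}{f_{(u_1,v)}(y_i|x_i)}.$$

It is Lipschitz and compactly supported in $u$, with logarithmic gradient $V$. Integration by parts gives, for almost every test pair,

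$$\mathbb E[ZV]=\int t_u\,\pi_n\,du=-\int\ell((u,v);\cdot)\nabla\pi_n\,du\longrightarrow t_{u_1}.$$

The limit follows from differentiability at $u_1$, and these vectors are bounded by $L$.

Given $u$, the training scores are martingale differences. If query $i$ is drawn from $q_i$, then

$$\mathbb E[VV^\top]=nb^{-2}I_\xi+\sum_i\mathbb E I_{q_i}(u).$$

Apply $\|Z\|^2\ge2\langle Z,\zeta\rangle-\|\zeta\|^2$ with $\zeta=t_{u_1}^\top AV/n$. The Lebesgue point properties yield

$$\liminf_n n\,\mathbb E\|Z\|^2\ge\Psi_A(u_1)-O(b^{-2}).$$

For large $b$, this contradicts (11). ∎

## Appendix C: Proof of Theorem 6

We use the following facts about globally subanalytic sets (van den Dries and Miller, 1996; van den Dries, 1998).

- **(F1)** Definability is preserved by first-order operations. A definable set is Lebesgue-null exactly when it has empty interior. Its closure is then null and has lower dimension than the ambient space.
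- **(F2)** For every finite $l$, the domain of a definable map splits into finitely many definable $C^l$ manifolds on which the map is $C^l$. Each is definably diffeomorphic to an open Euclidean set.
- **(F3)** A definable equivalence relation has a definable set of representatives.
- **(F4)** A bounded definable family of functions is VC-subgraph. It therefore has polynomial $L^1$ covering numbers (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F5)** As $s\downarrow0$, a definable function of $s$ is eventually zero or asymptotic to a nonzero multiple of a power of $s$.
- **(F6)** In a definable family of subsets of $[0,1]^k$, a set containing no ball of radius $\varepsilon$ has volume $O(\varepsilon)$, uniformly. Indeed, it lies within $\varepsilon$ of its boundary, which is covered by $O(\varepsilon^{1-k})$ balls of radius $\varepsilon$ (Yomdin and Comte, 2004, Chapter 5).

*Step 1: removing redundancy.* Write $\theta\sim\theta'$ if $\rho(\theta,\theta')=0$. By (F1) and (F3), there is a definable set $\Omega'$ of representatives. Let $F:\Omega\to\Omega'$ send each parameter to its representative.

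By (F2), $\Omega'$ is a finite union of sets $\chi(U)$, where $\chi$ is a definable injection on an open Euclidean set $U$. Put $g_z=f_{\chi(z)}$. We will delete finitely many closed definable null sets from $U$ and cover the remainder by charts. The deleted sets have lower dimension and are covered in the same way, by induction. A single point is a chart with no parameters.

Partition $F^{-1}(\chi(U))$ into $C^{d+1}$ manifolds on which $\chi^{-1}\circ F$ is $C^{d+1}$. Delete the closure of the critical values, which is null by Sard's theorem and (F1). The submersion theorem now gives a lifting property: if $\theta_0\sim\chi(z_0)$, there is a $C^1$ map $\tau$ into $\Omega$, defined near $z_0$, such that

$$\tau(z_0)=\theta_0,\qquad \tau(z)\sim\chi(z).\tag{12}$$

*Step 2: finding the blocks $u$ and $v$.* Let $B\subseteq X\times U$ be definable and null. Its closure is null too. By Fubini's theorem and (F1), we can delete a closed definable null set from $U$ so that, for every remaining $z$ and almost every $x$, a neighborhood of $(x,z)$ avoids $B$.

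Apply this first to the set of $(x,z)$ where $g_\cdot(\cdot|x)$ is not $C^2$ near $z$. This set is null by (F2). Next define

$$N(z)=\{h:\ h^\top\nabla_zg_z(y|x)=0\text{ for all }y\text{ and almost every }x\}.$$

This subspace depends definably on $z$. After another deletion, its dimension is locally constant. Apply the deletion procedure once more, to the pairs $(x,z)$ where some gradient is not orthogonal to $N(z)$. This set is null because each of its sections at fixed $z$ is null.

At any remaining $z_1$, almost every $x$ now has the following property: near $z_1$, the functions $g_z(y|x)$ are $C^2$ with gradients orthogonal to $N(z)$. At $z_1$, the gradients of these functions span $N(z_1)^\perp$. Choose functions $u_1,\dots,u_r$ among them whose gradients form a basis, and complete them by linear functions $v$ to local coordinates $w=(u,v)$.

Near $z_1$, we have $N(z)\subseteq\ker du(z)$, and the dimensions agree. Hence $N$ consists exactly of the $v$-directions. It follows that, at every $w$ and for almost every $x$, the model is locally a $C^2$ function of $u$ alone. Moreover, no nonzero linear combination of the $u$-scores vanishes almost everywhere.

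Take concentric closed balls $K\subset\operatorname{int}D$ about the point in these coordinates, with $D$ inside the chart. Countably many of the smaller balls suffice. We obtain definable, identifiable submodels indexed by $D_i$, such that every $\theta_0$ is equivalent to a point of some $K_i$. By bounded convergence, each submodel is continuous for $\rho$.

*Step 3: verifying the assumptions.* Suppose that $\theta_0$ is as in the theorem and is equivalent to $w_0\in K_i$. Work in the submodel $D_i$. Assumption 1 follows from (F4).

The volume of $X\setminus S_{w_0}(M)$ tends to zero, and hence so does its inradius. The inradius is definable in $M$. By (F5) and (F6), $\beta(M)=O(M^{-a})$ for some $a>0$. This gives assumption 4 and the condition of Theorem 2(II).

For assumption 2, let $\epsilon(w)$ be the supremum of those $\varepsilon\in[0,1]$ for which

$$\Big\{x:\ \tfrac12\sum_y|g_w(y|x)-g_{w_0}(y|x)|>\varepsilon\Big\}$$

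contains an open ball of radius $\varepsilon$. The density bounds and (F6) give

$$c_1\epsilon(w)^{k+1}\le\rho(w,w_0)\le c_2\epsilon(w)$$

for some $c_1,c_2>0$. By continuity, compactness and identifiability, the definable function $s\mapsto\inf\{\epsilon(w):|w-w_0|\ge s\}$ is positive. By (F5), it is bounded below near zero by a multiple of a power of $s$. Assumption 2 follows.

Let $J_q$ be the information matrix of the block $u$ in the submodel, and let $I_q$ be that of the full parameter. Differentiate (12) along a countable sequence in each $u$-direction. With $T=\partial_u\tau(w_0)$, the submodel score equals $T^\top\nabla_\theta\ell$ almost everywhere. Thus $J_q=T^\top I_qT$. In particular, $J_p$ is finite, and Step 2 makes it positive definite. This is assumption 3.

*Step 4: comparing the ratios.* If $\mathrm{FIR}(q)<\infty$, then $I_p$ is bounded by a multiple of $I_q$, so $J_q\succ0$. Let $\Pi$ be the orthogonal projection onto the range of $I_q^{1/2}T$, and put $P=(I_q^+)^{1/2}I_p(I_q^+)^{1/2}$. Then

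$$\operatorname{tr}[J_q^{-1}J_p]=\operatorname{tr}[\Pi P]\le\operatorname{tr}P=\mathrm{FIR}(q).$$

*Step 5: selecting the submodel.* Spend $n_1$ labels on Lemma 1 in the full model. Choose the first $i$ such that $K_i$ is within $\rho$-distance $\delta$ of the pilot. Run Algorithm 1 in $D_i$ with the remaining $n-o(n)$ labels.

Let $i_0$ be the first index for which $K_{i_0}$ contains a point equivalent to $\theta_0$. The finitely many earlier sets are at positive distance from $\theta_0$. For large $n$, the learner therefore selects $i_0$ except with probability $n^{-2}$. On the exceptional event, both losses are $O(\log^2n)$.

Equivalent parameters generate the same data, because all query marginals belong to $\mathcal Q$. Theorem 2 and Step 4 complete the proof. ∎
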